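# **Ladder-Free Masks**: The Worst-Case Cost of Subtraction-Free SMat-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

SMat-Attention (Anand et al., 2026) builds causal masks of VC dimension $d$ from point–hyperplane incidences over $\mathbb F_q$. When $q=\Theta(T^{1/d})$, it applies them to $T$ tokens with $O(T^{2-3/d}+T)$ state additions. Changing $q$ preserves the VC dimension but changes the cost, and we ask how large that cost can become. For fixed $d\ge3$, we show that every such mask, over any field, can be applied with $O(T^{2-1/\lceil d/2\rceil})$ additions after $O(T^2)$ preprocessing. Some masks over prime fields require this many in every subtraction-free linear circuit. The previous field-independent bound was $\widetilde O(T^{2-1/(d-1)})$.

The upper bound needs no geometry. Every $N\times N$ binary matrix of threshold dimension at most $\tau\ge1$ has an addition-only circuit of size $O(\tau^2N^{2-1/(\lfloor\tau/2\rfloor+1)})$. Without subtraction, this exponent is optimal for every $\tau$. With arbitrary real coefficients it is optimal for $\tau\le5$, and lowering it for any larger $\tau$ would refute the conjectured tightness of the Kővári–Sós–Turán bound.

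## 1 Introduction

Masked kernel attention reduces to multiplying the mask by a list of key–value states (Choromanski et al., 2022). Its efficiency therefore depends on the structure of a binary matrix. VC dimension gives one general guarantee: after near-quadratic preprocessing, a $T\times T$ matrix of VC dimension $v$ can be applied in $\widetilde O(T^{2-1/v})$ time (Chazelle and Welzl, 1989; Anand et al., 2025).

Anand et al. (2026) obtain the smaller exponent $2-3/d$ for their incidence masks by tying the field size to the sequence length. Larger fields are attractive, because a query sees only a $1/q$ fraction of uniformly hashed distractors. That paper notes that other field sizes change the cost, but does not quantify the change. This leaves a question: *how much does incidence structure save beyond VC dimension when the field and the routing are arbitrary?*

We answer it using *threshold dimension*, the order of the largest causal triangle that can be extracted from a matrix after reordering rows and columns. The long-range block of an SMat mask has VC dimension and threshold dimension both equal to $d-1$. The second fact yields about twice the saving in the exponent. We prove the following.

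1. For fixed $\tau$, an $N\times N$ matrix of threshold dimension at most $\tau$ has an addition-only circuit of size $O(N^{2-1/k})$, where $k=\lfloor\tau/2\rfloor+1$. The circuit can be built deterministically in $O(N^2)$ time (Theorem 1).
2. For fixed $d\ge3$, the worst subtraction-free cost of an SMat mask is $\Theta(T^{2-1/\lceil d/2\rceil})$. In this model, the exponent $2-3/d$ therefore cannot extend to all field sizes. We also determine the worst cost at each prime $q\le T^{1/\lceil d/2\rceil}$ (Theorem 2).
3. For $2\le\tau\le5$, Theorem 1 is optimal up to a logarithm among all real linear circuits. The same holds for every fixed $\tau$ if the Kővári–Sós–Turán bound is tight (Theorem 3).
4. The same method sharpens the point–hyperplane incidence theorem of Milojević, Sudakov and Tomon (2024) over arbitrary fields (Theorem 4).

The lower bounds adapt known configurations and counting arguments. The main new ingredient is the decomposition that matches them.

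## 2 Preliminaries

**Linear circuits.** Finite-feature attention forms a state $\mathbf Z_j\in\mathbb R^{r\times p}$ for each key, and contracts query $i$ against $\sum_j\mathbf M_{ij}\mathbf Z_j$. We count the state operations needed to form these sums.

A *linear circuit* for $\mathbf M$ is a directed acyclic graph with an input source for each column and a separate output sink for each row. Wires carry real coefficients, and each non-input node computes the weighted sum of its predecessors. Thus $\mathbf M_{ij}$ must equal the total weight of the paths from input $j$ to output $i$. The *size* is the number of wires.

A circuit is *subtraction-free* if all coefficients are positive, and *additive* if all equal one. Size $S$ gives $O((S+T)rp)$ attention work. Reversing the wires gives a circuit for $\mathbf M^\top$, as needed by the backward pass.

**SMat masks.** Let $\mathbf L_h$ be the $h\times h$ matrix with ones on and below the diagonal and zeros above it. Write $T=n+m$, with $n,m\ge T/3$. Each of the $n$ distant keys has a profile $x_j\in\mathbb F_q^{d-1}$, and each of the $m$ recent queries has an affine hyperplane $H_i$. The mask is

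$$
\mathbf M^{(d)}=\begin{pmatrix}\mathbf L_n&\mathbf 0\\ \mathbf G&\mathbf L_m\end{pmatrix},
\qquad \mathbf G_{ij}=\mathbf 1\{x_j\in H_i\}.
$$

Anand et al. (2026) show that $\mathrm{VC}(\mathbf M^{(d)})=d$ under a *witness condition*. It can be met by prescribing the profiles of $d-1$ keys and the hyperplanes of the first and last $2^{d-1}$ recent queries. The two triangles cost $O(T)$ wires by prefix sums.

**Threshold dimension.** A *ladder of order $h$* in $\mathbf M$ consists of rows $u_1,\dots,u_h$ and columns $v_1,\dots,v_h$, in any positions, such that

$$\mathbf M(u_i,v_j)=1\iff j\le i .$$

The threshold dimension $\mathrm{td}(\mathbf M)$ is the largest order of a ladder. It is unchanged by transposition or zero padding, and it cannot increase on passing to a submatrix. Also $\mathrm{VC}(\mathbf M)\le\mathrm{td}(\mathbf M)$.

In a ladder of $\mathbf G$, the $i$th hyperplane contains the first $i$ profiles and misses the next. The $h$ profiles are therefore affinely independent. They all lie in the last hyperplane, which has dimension $d-2$. Hence, over any field,

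$$\mathrm{td}(\mathbf G)\le d-1. \tag{1}$$

## 3 Ladder-Free Masks

### 3.1 Pivot decomposition

**Allowing complements.** Write $\overline{\mathbf M}$ for the entrywise complement. Call a matrix *$h$-simple* if it or its complement has threshold dimension at most $h$.

Suppose $\mathrm{td}(\mathbf M)\le h$, and consider the rows having a one in a chosen column. Any one of these rows splits the columns into its zeros and its ones. On its zeros, the threshold dimension drops. On its ones, the threshold dimension need not drop, but that of the complement is at most $h-1$ (Lemma 1). Both blocks are therefore $(h-1)$-simple.

> **Algorithm 1: One row round**
>
> **Require:** an $h$-simple block $R\times C$ of size $a\times b$, and a real $\rho\ge1$. Let $\mathbf A$ be the block or its complement, with $\mathrm{td}(\mathbf A)\le h$.
>
> 1. For each column $v\in C$ in turn, let $R_v=\{u\in R:\mathbf A(u,v)=1\}$. If $|R_v|\ge a/\rho$:
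>    - choose $u\in R_v$, and set $C_e=\{y\in C:\mathbf A(u,y)=e\}$ for $e=0,1$;
>    - output the *children* $R_v\times C_0$ and $R_v\times C_1$, omitting an empty one;
>    - delete $R_v$ from $R$, keeping $a$ fixed.
> 2. Output the *remainder* $R\times C$.

**Alternating the two sides.** The remainder is nearly constant and can be evaluated directly. Among the children, each row appears at most twice and each column at most $\rho$ times. A *column round* exchanges these roles. Both kinds of round lower $h$, so each side pays the factor $\rho$ in only half of the rounds. This is the source of the improvement over the VC bound.

**Theorem 1 (Circuits from threshold dimension).** *Let $\tau\ge1$ and $k=\lfloor\tau/2\rfloor+1$. Every $\mathbf M\in\{0,1\}^{N\times N}$ with $\mathrm{td}(\mathbf M)\le\tau$ has an additive circuit of size*

$$O\big(\tau^2N^{2-1/k}\big).$$

*Given $\mathbf M$ and $\tau$, it can be built deterministically in $O(\tau^2N^2)$ time. The implied constants are absolute.*

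Appendix C contains the proof. For fixed $\tau\ge2$, the same size bound holds for the causal restriction $\mathbf L_N\odot\mathbf M$. Halving the sequence leaves one submatrix of $\mathbf M$ and two smaller causal problems, and the costs sum geometrically because $2-1/k>1$.

### 3.2 The cost of SMat masks

Let $c_d(T,q)$ be the maximum, over SMat masks on $\mathbb F_q$ satisfying the witness condition, of the minimum size of a subtraction-free circuit for the mask.

**Theorem 2 (Worst-case prefill).** *Fix $d\ge3$, put $k=\lceil d/2\rceil$, and let $T$ be sufficiently large. With constants depending only on $d$:*

*(i) Every SMat mask, over any field, has an additive circuit of size $O(T^{2-1/k})$. It can be built from the mask in $O(T^2)$ time.*

*(ii) For every prime $q\le T^{1/k}$,*

$$c_d(T,q)=\Theta\big(T+\min\{q^d,\;Tq^{k-1}\}\big).$$

*(iii) Consequently, $\max_{q\text{ prime}}c_d(T,q)=\Theta(T^{2-1/k})$. For each fixed $\tau\ge2$, the size bound of Theorem 1 is optimal up to a constant among subtraction-free circuits.*

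The proof is in Appendix D. The lower bounds depend only on the support of the mask, so they also hold with positive decay gates. Part (ii) locates the scaling of Anand et al. (2026): the worst cost is linear at $q=\Theta(T^{1/d})$, and reaches its maximum order at $q=\Theta(T^{1/k})$.

The preprocessing in (i) is independent of $r$ and $p$. It is paid once for a positional mask, and once per sequence for a content-dependent mask. The circuits in (ii) are given by explicit formulas and do not need it.

### 3.3 Allowing subtraction

Let $z(N,k)$ be the largest number of ones in an $N\times N$ binary matrix with no $k\times k$ all-ones submatrix. Kővári, Sós and Turán (1954) proved $z(N,k)=O(N^{2-1/k})$. This is tight for $k=2$ by their work and for $k=3$ by Brown (1966). It is conjectured to be tight for all $k$.

**Theorem 3 (Unrestricted circuits).** *Fix $\tau\ge2$ and put $k=\lfloor\tau/2\rfloor+1$. For large $N$, some $N\times N$ binary matrix of threshold dimension at most $\tau$ requires $\Omega(z(N,k)/\log N)$ wires in every real linear circuit. For $2\le\tau\le5$, this is $\Omega(N^{2-1/k}/\log N)$.*

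Any polynomial improvement of Theorem 1 would thus improve the Kővári–Sós–Turán exponent. The matrices used here need not be incidence blocks in dimension $\tau$. We give the proof in Appendix D.

### 3.4 Incidence bounds

Incidence blocks can be decomposed without taking complements. Define the *perimeter* of a rectangle as its number of rows plus its number of columns.

**Theorem 4 (Incidences over any field).** *Let $d\ge3$ and $k=\lceil d/2\rceil$. Take $N$ points and $N$ hyperplanes in $\mathbb F^{d-1}$, allowing repetitions. Their incidences can be partitioned into all-ones rectangles of total perimeter $O(dN^{2-1/k})$. If the incidence matrix has no $s\times s$ all-ones submatrix, where $s\le N$, then there are*

$$O\big(d\,s^{1/k}N^{2-1/k}\big)$$

*incidences. The implied constants are absolute.*

Milojević et al. (2024, Theorem 1.1) proved the incidence bound with $s+d^3$ in place of $d\,s^{1/k}$. The proof is in Appendix C.

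## 4 Conclusion and Future Work

Threshold dimension determines the worst subtraction-free exponent exactly, and the long-range blocks of SMat masks attain it. Two questions remain.

First, we do not determine the cost of SMat masks when subtraction is allowed. Fourier transforms compute all hyperplane sums in $O(q^{d-1}\log q)$ operations, so for odd $d$ our hard incidence masks become easier.

Second, our circuits for large fields take quadratic time to find. Finding them from the profiles in time comparable to their size would make them useful for content-dependent routing.

---

**Outline of the Appendices.**

- Appendix A compares the results with earlier work.
- Appendix B collects the lemmas and cited facts.
- Appendix C proves Theorems 1 and 4.
- Appendix D proves Theorems 2 and 3.

## A Related Work

| Method | Fields | State operations |
|---|---|---|
| Anand et al. (2026) | $q=\Theta(T^{1/d})$ | $O(T^{2-3/d}+T)$ |
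| VC bound applied to $\mathbf G$ | all | $\widetilde O(T^{2-1/(d-1)})$ |
| Theorem 2 | all | $O(T^{2-1/\lceil d/2\rceil})$ |

*Table 1: Cost of an SMat mask for fixed $d\ge3$. The last two rows exclude preprocessing. The last row has a smaller exponent than the second for every $d\ge4$.*

**VC dimension and matrix multiplication.** The VC bound comes from spanning trees of low crossing number. Under the online matrix–vector conjecture, Abboud et al. (2026) show that its exponent is optimal for $v=2$, and optimal up to $O(1/v^2)$ in general. From $\mathrm{td}\le\tau$ alone, it gives exponent $2-1/\tau$, which Theorem 1 improves for every $\tau\ge3$. It remains the better bound for a matrix whose VC dimension is much smaller than its threshold dimension.

**Incidence geometry.** In $\mathbb R^{d-1}$, cuttings give exponent $2-2/d$ (Chazelle, 1993; Chan and Zheng, 2021), but they depend on the order of the reals. The closest work to ours is Milojević et al. (2024). They obtain the exponent $2-1/\lceil d/2\rceil$ for the *number* of incidences over any field, assuming there is no large all-ones submatrix. Their proof builds a forbidden triangular pattern from both sides using dependent random choice. We obtain that exponent for *computation*, with large all-ones submatrices allowed and with no field structure. Our hard instances follow their evasive-set construction.

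**Stability and circuit complexity.** Bounded threshold dimension is known in model theory as stability. Splitting along a neighborhood to lower a rank is a standard device there (Malliaris and Shelah, 2014). Lemma 3 is due to Nechiporuk, Mehlhorn and Pippenger; see Jukna and Sergeev (2013). Theorem 3 counts subgraphs of an extremal graph, as Alon et al. (2016) do for sign rank.

## B Auxiliary Lemmas

**Lemma 1 (Pivoting).** *Suppose $\mathrm{td}(\mathbf A)\le h$ and $\mathbf A(u,v)=1$. Let $R'$ be a set of rows with a one in column $v$, and let $C_e=\{y:\mathbf A(u,y)=e\}$. Then*

$$\mathrm{td}(\mathbf A[R',C_0])\le h-1,\qquad \mathrm{td}(\overline{\mathbf A}[R',C_1])\le h-1 .$$

*Proof.* Take a ladder $(u_i),(v_j)$ of order $t$ in $\mathbf A[R',C_0]$. Column $v$ is one on $u$ and on every $u_i$, while row $u$ is zero on every $v_j$. Prepending $u$ and $v$ gives a ladder of order $t+1$ in $\mathbf A$.

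Now take a ladder of order $t$ in $\overline{\mathbf A}[R',C_1]$, so that $\mathbf A(u_i,v_j)=1$ exactly when $j>i$. Set $u_0=u$ and $v_{t+1}=v$. The added row and column consist of ones, so the same rule holds for $0\le i\le t$ and $1\le j\le t+1$. The rows $u_t,\dots,u_0$ and columns $v_{t+1},\dots,v_1$ form a ladder of order $t+1$ in $\mathbf A$.

In both cases $t+1\le h$. ∎

**Lemma 2 (Terminal blocks).** *An $a\times b$ binary matrix has an additive circuit of size*

*(i) $O(a+b)$ if it is $1$-simple;*

*(ii) $O(a+z+b\log(2b))$ if it has at most $z$ ones or at most $z$ zeros.*

*Proof.* (i) If two rows share a one and differ in another column, they form a ladder of order two. So when $\mathrm{td}\le1$, the distinct nonempty row supports are disjoint. Sum the inputs in each support, treating the uncovered columns as one further class. Each nonzero row copies one class sum. Each row of the complement uses all class sums except at most one, and is obtained from a prefix sum and a suffix sum of those values.

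(ii) With at most $z$ ones, use one wire per one. With at most $z$ zeros, place the columns at the leaves of a balanced binary tree. Compute all prefix and suffix sums within each tree node, using $O(b\log(2b))$ wires. Every interval of columns is a disjoint union of at most two precomputed intervals. The supports of all rows together consist of at most $a+z$ intervals. ∎

**Lemma 3 (Wire counting).** *Let $c\ge1$. If a nonnegative matrix $\mathbf A$ has no entrywise positive $(c+1)\times(c+1)$ submatrix, then every subtraction-free circuit for it has at least $\mathrm{nnz}(\mathbf A)/c^2$ wires.*

*Proof.* Let $I(w)$ be the set of inputs that reach node $w$, and $O(w)$ the set of outputs that $w$ reaches. The submatrix $O(w)\times I(w)$ is positive, so one of the two sets has size at most $c$.

For each positive entry $(i,j)$, choose a path from input $j$ to output $i$. Let $w'$ be its first non-input node with $|O(w')|\le c$. Such a node exists because the output is a sink. Its predecessor $w$ either is the input or has $|O(w)|>c$, and in both cases $|I(w)|\le c$.

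Charge the entry to the wire $(w,w')$. All entries charged to this wire lie in $O(w')\times I(w)$, which has size at most $c^2$. ∎

We also use two published results.

**Fact 4 (Evasive sets; Dvir and Lovett, 2012; Sudakov and Tomon, 2024).** *For each $D$ there is an integer $c$ with the following property. For every prime $q$ and $0\le j\le D$, some subset of $\mathbb F_q^D$ of size at least $q^{D-j}/3$ meets every $j$-dimensional affine subspace in at most $c$ points.*

**Fact 5 (Zero patterns; Rónyai et al., 2001).** *A list of $M$ polynomials of degree at most $\Delta$ in $S$ variables over a field has at most $\binom{M\Delta+S}{S}$ zero patterns.*

## C Decomposition Proofs

### Proof of Theorem 1

If $N<2^k$, one wire per nonzero entry suffices, since then $N^2\le2N^{2-1/k}$. Otherwise put

$$\rho=\tfrac12N^{1/k}\ge1,\qquad W=(2\rho)^{k-1}N=N^{2-1/k}.$$

**Rounds.** Since $\tau\le2k-1$, the matrix is $(2k-1)$-simple. Start with it as the only active block, and alternate $k-1$ row rounds with $k-1$ column rounds. Each round replaces every active block by its children and sets its remainder aside.

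By Lemma 1, each round lowers the simplicity parameter by one. The lemma also specifies whether to complement each child, so we never need to compute a threshold dimension. The final active blocks are $1$-simple. Together with the remainders, they partition the entries of $\mathbf M$.

**Rows and columns.** In a row round on an $a\times b$ block, every group $R_v$ that is removed has at least $a/\rho$ rows. There are thus at most $\rho$ groups. A column lies in one child per group, and a row lies in at most two children.

Summed over active blocks, a row round therefore multiplies the number of rows by at most $2$ and the number of columns by at most $\rho$. A column round exchanges these factors. Both totals are always at most $W$. Just before a row round, the column total is at most $W/\rho$, because one of its $k-1$ factors $\rho$ is still to come.

**Remainders.** Consider the remainder of a row round. A column that triggered a removal has no ones of $\mathbf A$ left. Any other column had fewer than $a/\rho$ when it was examined, and later removals cannot raise this count. The remainder of $\mathbf M$ therefore has at most $ab/\rho$ ones or at most $ab/\rho$ zeros.

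The active blocks are disjoint, so their areas sum to at most $N^2$. By Lemma 2(ii), all remainders of this round together cost

$$O\Big(W+\frac{N^2}{\rho}+\frac W\rho\log(2N)\Big)=O(kW).$$

Here we used $N^2/\rho=2W$ and $\log_2(2N)=1+k\log_2(2\rho)=O(k\rho)$. For a column round, apply the same argument to the transposes and reverse the wires.

**Assembly.** The remainders of all $2k-2$ rounds cost $O(k^2W)$. The final blocks cost $O(W)$ by Lemma 2(i). Adding the contributions takes one wire per row of each of these blocks, for $O(kW)$ more.

Algorithm 1 takes time linear in the area of its block. The circuits of Lemma 2 can be written in time linear in the area plus their size. The total time is $O(kN^2+k^2W)=O(\tau^2N^2)$. ∎

### Proof of Theorem 4

Say that a block has *dimension $e$* if its columns are labeled by vectors of an $e$-dimensional space $V$ and its rows by linear functionals on $V$, with a one exactly where the functional vanishes on the vector. After homogenizing and padding with zero coordinates, the incidence matrix has dimension $2k$.

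Fix $\rho\ge1$ and modify the row round as follows. First set aside the columns labeled by zero, which form an all-ones rectangle. Then run Algorithm 1 without complementing or splitting the columns.

Each child has dimension $e-1$, since its functionals vanish on the nonzero pivot $v$ and descend to $V/\langle v\rangle$. The remainder has at most $ab/\rho$ ones. The row total does not increase, and the column total grows by a factor of at most $\rho$. Column rounds are dual.

After $k-1$ rounds of each kind, all active blocks have dimension two. Set aside their zero vectors and zero functionals as at most two all-ones rectangles per block. Each remaining functional has a line as its kernel, and distinct lines share no nonzero vector. The remaining ones in a block therefore form rectangles with disjoint rows and disjoint columns.

We have partitioned the incidences into at most $(2k-2)N^2/\rho$ single entries and a family of all-ones rectangles of total perimeter $O(k\rho^{k-1}N)$. Taking $\rho=N^{1/k}$ proves the first claim.

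If there is no $s\times s$ all-ones submatrix, each rectangle has area at most $s$ times its perimeter. The number of incidences is then

$$O\big(kN^2/\rho+ks\rho^{k-1}N\big).$$

Taking $\rho=(N/s)^{1/k}$ proves the second claim. ∎

## D Optimality Proofs

**Lemma 6 (Hard incidence blocks).** *Fix $d\ge3$ and $k=\lceil d/2\rceil$. There is $c=c(d)$ such that, for every prime $q$ and $N\ge1$, some configuration of at most $N$ points and at most $N$ hyperplanes in $\mathbb F_q^{d-1}$ has no $(c+1)\times(c+1)$ all-ones incidence submatrix and has at least*

$$\frac{\min\{N,q^k\}\cdot\min\{N,q^{d+1-k}\}}{9q}$$

*incidences.*

*Proof.* Apply Fact 4 with $D=d-1$. The choice $j=d-1-k$ gives a set $P$ of size at least $q^k/3$. The choice $j=k-2$ gives a set $Q$ of size at least $q^{d+1-k}/3$. Truncate each to $N$ elements if it is larger.

Write points as $(x,y)\in\mathbb F_q^{d-2}\times\mathbb F_q$, and let $(\alpha,\beta)\in Q$ represent the hyperplane $y=\alpha^\top x+\beta$. Each point–hyperplane pair is incident for exactly one of the $q$ translations of $P$ along the $y$-axis. Some translation thus gives at least $|P||Q|/q$ incidences, and translation preserves evasiveness.

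Incidence means that $(x,y,1)$ and $(\alpha,-1,\beta)$ are orthogonal in $\mathbb F_q^d$. Any $c+1$ points of $P$ have affine span of dimension at least $d-k$, so their vectors span a space of dimension at least $d-k+1$. Likewise, the vectors of any $c+1$ hyperplanes span a space of dimension at least $k$. These dimensions sum to $d+1$, so the two spaces cannot be orthogonal. ∎

### Proof of Theorem 2

Part (i) follows from (1) and Theorem 1 after padding $\mathbf G$ with zeros, since $\lfloor(d-1)/2\rfloor+1=\lceil d/2\rceil$.

**Lower bound in (ii).** Apply Lemma 6 with $N=\lfloor T/4\rfloor$. For large $T$, we can first meet the witness condition and then assign this configuration to unused keys and queries. Fill the other positions arbitrarily.

Deleting inputs and outputs turns a circuit for the mask into one for the configuration. Since $q^k\le T$, Lemma 3 gives

$$\Omega\big(q^{k-1}\min\{T,q^{d+1-k}\}\big)=\Omega\big(\min\{Tq^{k-1},q^d\}\big)$$

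wires. At least $T$ wires are also necessary, because every row of the mask is nonzero.

**The upper bound $O(T+q^d)$.** We use a coordinate-by-coordinate recursion in the style of Yates's algorithm. Put $D=d-1$, and pool the keys of each profile $x$ into a state $F_x$. For directions $\alpha$ with $\alpha_1=1$, define

$$A_1(x_2,\dots,x_D;s)=F_{(s,x_2,\dots,x_D)},$$

$$A_\ell(\alpha_2,\dots,\alpha_\ell,x_{\ell+1},\dots,x_D;s)=\sum_{x_\ell\in\mathbb F_q}A_{\ell-1}(\alpha_2,\dots,\alpha_{\ell-1},x_\ell,\dots,x_D;\,s-\alpha_\ell x_\ell).$$

By induction, $A_\ell$ sums $F_x$ over the choices of $x_1,\dots,x_\ell$ with $\sum_{i\le\ell}\alpha_ix_i=s$. Hence $A_D$ contains the required hyperplane sums. Each table has $q^D$ entries and costs at most $q^{D+1}=q^d$ wires.

For directions with $\alpha_1=0$, sum out $x_1$ and recurse in dimension $D-1$. Finally, each query copies one table entry.

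**The upper bound $O(Tq^{k-1})$.** Group the hyperplanes by their first nonzero coordinate $e$, giving $d-1$ classes. For each class, split the other $d-2$ coordinates into sets $I,J$, each of size at most $k-1$. A hyperplane in the class has an equation

$$x_e+\alpha^\top x_I+\gamma^\top x_J=\beta .$$

Let $U(\alpha,y,s)$ be the sum of the states of the keys with $x_J=y$ and $x_e+\alpha^\top x_I=s$. Each key enters $q^{|I|}$ such sums. The query computes $\sum_yU(\alpha,y,\beta-\gamma^\top y)$, which has $q^{|J|}$ terms and counts exactly the incident keys, once each. This completes (ii).

**Part (iii).** By Bertrand's postulate, there is a prime $q\in[T^{1/k}/2,\,T^{1/k}]$. Since $d\ge2k-1$, both terms of the minimum in (ii) are $\Omega(T^{2-1/k})$, matching (i).

The triangles cost only $O(T)$, so the block $\mathbf G$ itself needs $\Omega(T^{2-1/k})$ wires. Taking $d=\tau+1$ and using (1) shows that Theorem 1 is optimal. ∎

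### Proof of Theorem 3

Take an $N\times N$ matrix with $z=z(N,k)$ ones and no $k\times k$ all-ones submatrix. Changing any subset of its ones to zeros gives $2^z$ distinct matrices. A ladder of order $2k-1$ contains an all-ones submatrix on its last $k$ rows and first $k$ columns. All these matrices therefore have threshold dimension at most $2k-2\le\tau$.

Let $S$ be the largest of their minimum circuit sizes, so $1\le S\le N^2$. After isolated internal nodes are removed, a circuit with at most $S$ wires has at most $2N+2S$ nodes. There are thus $N^{O(S)}$ possible underlying graphs.

For a fixed graph, the $N^2$ matrix entries are polynomials of degree at most $S$ in at most $S$ coefficients. By Fact 5, they have at most

$$\binom{N^2S+S}{S}=N^{O(S)}$$

zero patterns. A binary matrix is determined by its zero pattern, so $2^z\le N^{O(S)}$. Hence $S=\Omega(z/\log N)$.

For $2\le\tau\le5$ we have $k\in\{2,3\}$, where $z(N,k)=\Theta(N^{2-1/k})$. ∎
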